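\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\diag}{\mathrm{diag}}

\title{\bf An elementary proof of an LMI stability criterion for a wave equation with an infinite dimensional dynamic controller}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns a string whose boundary controller is a second string. Barreau, Gouaisbaut and Seuret showed that this closed loop is exponentially stable whenever a certain strict linear matrix inequality is feasible. We give an elementary proof of their theorem, including existence and uniqueness, for all initial states of finite energy. The matrix inequality says that the energy decreases at a rate at least proportional to the square of the boundary values, and the boundary values over one travel time control the whole state. A fixed fraction of the energy is therefore lost during each travel time. The proof needs no semigroup theory, exponential weight or perturbation argument. It also covers their second matrix inequality, which gives convergence in speed when there is no position feedback.
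\end{abstract}

\section{Introduction}

The vibrating string is a standard test case for the boundary control of Partial Differential Equations (PDE). When its uncontrolled end supplies energy, it can be stabilized by backstepping \cite{SK}. Barreau, Gouaisbaut and Seuret \cite{BGS} proposed another design, in which a second, simulated string is attached to the actuated end. Their main result \cite[Theorem~1]{BGS} states that a $5\times5$ Linear Matrix Inequality (LMI) guarantees exponential convergence in speed and position.

The original proof, which is the only one known to us, has two layers. Solutions come from the Lumer--Phillips theorem. This requires showing that the generator is dissipative and invertible, and \cite{BGS} refers to a similar argument in \cite{TW}. Decay comes from a Lyapunov functional with exponential weights in space, in the manner of \cite{CAB,BSGB}. The functional is differentiated along the PDE and integrated by parts, and the LMI is perturbed to absorb the weights. As this computation uses space derivatives of the Riemann invariants, it reaches finite energy data through an implicit density argument.

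Both layers can be avoided by working with the boundary values as functions of time. The solution is then given by an explicit recursion. Moreover, under the LMI, an energy $\V$ with constant weights and the vector $\xi$ of boundary values satisfy
\[
\dot\V(t)\le-\varepsilon|\xi(t)|^2,
\qquad
\V(t)\le C\int_t^{t+T}|\xi(s)|^2\,ds,
\]
where $T$ is the longer of the two travel times. Hence $\V(t+T)\le(1-\varepsilon/C)\V(t)$, which is the theorem. The tools are d'Alembert's formula, one scalar linear differential equation and the fundamental theorem of calculus, and they apply directly to finite energy solutions.

These ingredients are not new. The variables $\chi$ and $\xi$ below are those of \cite{BGS}, and $\V$ is their functional with the exponential weights removed. Rewriting a hyperbolic system as a delay system is classical \cite{CK}. So is the deduction of decay from dissipation and observation in finite time, see \cite{RT}, \cite[Ch.~9]{JZ}, and \cite{RLMZ} for dynamic boundary feedback. The closest approach is that of Baratchart, Fueyo, Lebeau and Pomet \cite{BFLP}, who combine a natural energy with difference equations for transmission lines with static dissipative couplings. Our contribution is to show that this route proves the theorem of \cite{BGS} in a few lines. The position feedback makes one coupling dynamic, but this costs only one line, because the position concerned and its derivative are both coordinates of $\xi$. No result of the works just cited is used in the proofs.

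Section~2 recalls the closed loop and the stability notions. Section~3 constructs the solution and proves the theorem, followed by its version without position feedback. Section~4 gives exact solutions of the LMIs for the two examples of \cite{BGS}.

\medskip
\noindent\textbf{Notations:} Subscripts $t$ and $x$ denote partial derivatives. The spaces $L^2$ and $H^1$ are taken over $(0,1)$, while $L^2_{loc}$ and $H^1_{loc}$ consist of the functions that have this regularity on $(0,t)$ for every $t>0$. We write $\|\cdot\|$ for the norm of $L^2$ and $|\cdot|$ for the Euclidean norm. For a symmetric matrix, $P\prec0$ means that $P$ is negative definite.

\section{Problem Statement}

Let $c_1,c_2>0$ and $g,h,q\in\R$. With zero reference, the plant $u$ and the controller $v$ of \cite{BGS} form the closed loop
\begin{equation}\label{eq:loop}
\left\{
\begin{array}{ll}
u_{tt}=c_1^2u_{xx},\quad v_{tt}=c_2^2v_{xx}, & x\in(0,1),\ t>0,\\
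u_x(0,t)=g\,u_t(0,t),\\
u(1,t)=v(0,t),\quad u_x(1,t)=v_x(0,t),\\
v_x(1,t)=-h\,v_t(1,t)-q\,v(1,t).
\end{array}
\right.
\end{equation}
The state $X=(u,u_t,v,v_t)$ starts from $X^0=(u^0,u_t^0,v^0,v_t^0)$ in
\[
\HH=\{(u,u_t,v,v_t)\in H^1\times L^2\times H^1\times L^2:\ u(1)=v(0)\},
\]
and its size is measured by
\[
\|X\|_{\HH}^2=c_1^2\|u_x\|^2+\|u_t\|^2+c_2^2\|v_x\|^2+\|v_t\|^2,
\qquad
\|X\|_{\HH_0}^2=\|X\|_{\HH}^2+v(1)^2 .
\]
The first formula defines a seminorm. The second defines a norm equivalent to the product norm on $\HH$, since $|v(x)|\le|v(1)|+\|v_x\|$ and $|u(x)|\le|v(0)|+\|u_x\|$.

\begin{definition}
System \eqref{eq:loop} is \textbf{$\HH_0$-exponentially stable} if there are $\gamma>1$ and $\alpha>0$ such that every solution satisfies
\begin{equation}\label{eq:decay}
\|X(t)\|_{\HH_0}\le\gamma e^{-\alpha t}\|X^0\|_{\HH_0},\qquad t\ge0 .
\end{equation}
It is \textbf{$\HH$-exponentially stable} if the same holds with $\|\cdot\|_{\HH}$ on both sides.
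\end{definition}

The stability criterion is expressed with the two matrices
\[
G=\begin{bmatrix}
1+c_1g&0&0&0&0\\
0&-c_1&1&0&0\\
0&c_2&1&0&0\\
0&0&0&1+c_2h&c_2q
\end{bmatrix},
\qquad
H=\begin{bmatrix}
0&c_1&1&0&0\\
1-c_1g&0&0&0&0\\
0&0&0&1-c_2h&-c_2q\\
0&-c_2&1&0&0
\end{bmatrix}.
\]
The travel times are denoted $\tau_1=\tau_2=1/c_1$ and $\tau_3=\tau_4=1/c_2$, and $T=\max_i\tau_i$.

\section{Closed-Loop Analysis}

\subsection{Existence and uniqueness}

By d'Alembert's formula, the distributional solutions of the two wave equations whose state is continuous from $[0,\infty)$ to $H^1\times L^2\times H^1\times L^2$ are exactly the functions
\begin{equation}\label{eq:dalembert}
\begin{aligned}
2u(x,t)&=F_1(t+\tau_1x)+F_2(t+\tau_2(1-x)),\\
2v(x,t)&=F_3(t+\tau_3x)+F_4(t+\tau_4(1-x)),
\end{aligned}
\qquad F_i\in H^1_{loc}.
\end{equation}
With $f_i=\dot F_i$, this says that the Riemann invariants
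\[
\chi(x,t)=\begin{bmatrix}
(u_t+c_1u_x)(x,t)\\
(u_t-c_1u_x)(1-x,t)\\
(v_t+c_2v_x)(x,t)\\
(v_t-c_2v_x)(1-x,t)
\end{bmatrix},
\]
which solve $\partial_x\chi_i=\tau_i\partial_t\chi_i$, are given by $\chi_i(x,t)=f_i(t+\tau_ix)$. Since $\sum_i\|\chi_i\|^2=2\|X\|_{\HH}^2$, we have
\begin{equation}\label{eq:norm}
\|X(t)\|_{\HH}^2=\sum_{i=1}^4\frac1{2\tau_i}\int_t^{t+\tau_i}f_i(s)^2\,ds .
\end{equation}
Formula \eqref{eq:dalembert} also defines $u_t,u_x,v_t,v_x$ at $x=0$ and $x=1$ as $L^2_{loc}$ functions of time. A \textbf{solution} of \eqref{eq:loop} is a pair \eqref{eq:dalembert} with $X(0)=X^0$ that satisfies the boundary conditions for almost every $t$. Identities between $L^2_{loc}$ functions are understood almost everywhere.

Given a solution, set
\[
\xi(t)=\begin{bmatrix}u_t(0,t)&u_x(1,t)&v_t(0,t)&v_t(1,t)&v(1,t)\end{bmatrix}^\top .
\]
The boundary conditions, which imply $u_t(1,t)=v_t(0,t)$, give $\chi(0,t)=G\xi(t)$ and $\chi(1,t)=H\xi(t)$. Thus, for $t>0$ and $i=1,\dots,4$,
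\begin{equation}\label{eq:delay}
f(t)=G\xi(t),\qquad f_i(t+\tau_i)=(H\xi(t))_i,\qquad \dot\xi_5(t)=\xi_4(t).
\end{equation}
If $\chi^0$ denotes the Riemann invariants of $X^0$, the initial condition gives
\begin{equation}\label{eq:init}
f_i(t)=\chi_i^0(t/\tau_i)\quad\text{for }0<t<\tau_i,\qquad \xi_5(0)=v^0(1).
\end{equation}

These equations can be solved step by step, with no assumption of dissipativity.

\begin{proposition}\label{prop:wp}
If $1+c_1g\ne0$ and $1+c_2h\neq0$, then \eqref{eq:loop} has exactly one solution for each $X^0\in\HH$.
\end{proposition}

\begin{proof}
The first and third equations of \eqref{eq:delay} are equivalent to
\[
\xi_1=\frac{f_1}{1+c_1g},\quad
\xi_2=\frac{f_3-f_2}{c_1+c_2},\quad
\xi_3=\frac{c_2f_2+c_1f_3}{c_1+c_2},\quad
\xi_4=\dot\xi_5=\frac{f_4-c_2q\,\xi_5}{1+c_2h}.
\]
The last relation is a scalar linear differential equation with prescribed $\xi_5(0)$. Hence a square integrable $f$ on $(0,t)$ determines a square integrable $\xi$ on $(0,t)$. In turn, \eqref{eq:init} and the second equation of \eqref{eq:delay} determine $f$ on $(0,t+\min_i\tau_i)$. By induction from $t=0$, system \eqref{eq:delay}--\eqref{eq:init} has exactly one solution $(f,\xi)$ in $L^2_{loc}$ with $\xi_5\in H^1_{loc}$. As $f$ and $X^0$ determine $u$ and $v$, uniqueness follows.

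For existence, insert primitives of the $f_i$ in \eqref{eq:dalembert}, chosen so that $u(1,0)=u^0(1)$ and $v(1,0)=v^0(1)$. Then $X(0)=X^0$ by \eqref{eq:init}. Sums and differences of the rows of $\chi(0,t)=G\xi$ and $\chi(1,t)=H\xi$ give, with the time variable omitted,
\[
\begin{array}{lll}
u_t(0)=\xi_1,\quad & u_t(1)=v_t(0)=\xi_3,\quad & v_t(1)=\xi_4,\\
u_x(0)=g\xi_1, & u_x(1)=v_x(0)=\xi_2, & v_x(1)=-h\xi_4-q\xi_5 .
\end{array}
\]
In particular, $u(1,t)-v(0,t)$ and $v(1,t)-\xi_5(t)$ have zero derivative. Both vanish at $t=0$, hence for all $t$, and every boundary condition in \eqref{eq:loop} holds.
\end{proof}

\subsection{Main theorem}

The following statement is \cite[Theorem~1]{BGS}, where the matrix $\Psi$ is written $\Psi_{c_1,c_1g}(0)$.

\begin{theo}\label{th:main}
Let $q\neq0$. Assume that there are $S_1,\dots,S_5>0$ such that, with $S=\diag(S_1,\dots,S_4)$,
\begin{equation}\label{eq:LMI}
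\Psi=H^\top SH-G^\top SG+\diag\left(0_{3,3},\begin{bmatrix}0&S_5\\S_5&0\end{bmatrix}\right)\prec0 .
\end{equation}
Then \eqref{eq:loop} has a unique solution for each $X^0\in\HH$ and is $\HH_0$-exponentially stable. In particular, every solution converges to $0$ in $\HH$.
\end{theo}

\begin{proof}
If $1+c_1g=0$ then $\Psi_{11}=4S_2>0$, and if $1+c_2h=0$ then $\Psi_{44}=4S_3>0$. Both are excluded by \eqref{eq:LMI}, so Proposition~\ref{prop:wp} applies. Define
\begin{equation}\label{eq:V}
\V(t)=\sum_{i=1}^4S_i\int_t^{t+\tau_i}f_i(s)^2\,ds+S_5\,\xi_5(t)^2 .
\end{equation}
By \eqref{eq:norm}, $m\|X\|_{\HH_0}^2\le\V\le M\|X\|_{\HH_0}^2$, where $m$ and $M$ are the smallest and the largest of $2\tau_1S_1,\dots,2\tau_4S_4,S_5$.

Let $-\varepsilon<0$ be the largest eigenvalue of $\Psi$. The function $\V$ is locally absolutely continuous, and \eqref{eq:delay} gives
\begin{equation}\label{eq:loss}
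\dot\V=\sum_{i=1}^4S_i\left((H\xi)_i^2-(G\xi)_i^2\right)+2S_5\xi_4\xi_5=\xi^\top\Psi\xi\le-\varepsilon|\xi|^2 .
\end{equation}

Let $I(t)=\int_t^{t+T}|\xi|^2$. Since $f=G\xi$ and $\tau_i\le T$, the sum in \eqref{eq:V} is at most $\lambda I(t)$, where $\lambda$ is the largest eigenvalue of $G^\top SG$. For the remaining term, average the inequality
\[
\xi_5(t)^2=\xi_5(s)^2-2\int_t^s\xi_4\xi_5\le\xi_5(s)^2+I(t)
\]
over $s\in[t,t+T]$. This yields
\begin{equation}\label{eq:obs}
\V(t)\le C\,I(t),\qquad C=\lambda+S_5(1+1/T).
\end{equation}

Integrating \eqref{eq:loss} and using \eqref{eq:obs}, we obtain
\[
\V(t+T)\le\V(t)-\varepsilon I(t)\le(1-\varepsilon/C)\,\V(t)\le e^{-\varepsilon/C}\,\V(t).
\]
As $\V$ is nonincreasing, $\V(t)\le e^{-\lfloor t/T\rfloor\varepsilon/C}\V(0)$. Hence \eqref{eq:decay} holds with $\alpha=\varepsilon/(2CT)$ and $\gamma^2=e^{\varepsilon/C}M/m$.
\end{proof}

When $q=0$, the position term can be dropped, and the same lines prove \cite[Corollary~1]{BGS}.

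\begin{corollary}\label{cor:speed}
Let $q=0$ and let $\tilde\Psi$ be the upper left $4\times4$ block of $\Psi$. If $\tilde\Psi\prec0$ for some $S_1,\dots,S_4>0$, then \eqref{eq:loop} has a unique solution for each $X^0\in\HH$ and is $\HH$-exponentially stable.
\end{corollary}

\begin{proof}
The entries $\Psi_{11}$ and $\Psi_{44}$ are negative, so Proposition~\ref{prop:wp} applies as before. Take $S_5=0$ in \eqref{eq:V}, which makes $\V$ equivalent to $\|X\|_{\HH}^2$. The last columns of $G$ and $H$ vanish. Therefore \eqref{eq:loss} and \eqref{eq:obs} hold with $\xi_1^2+\dots+\xi_4^2$ in place of $|\xi|^2$, with $-\varepsilon$ the largest eigenvalue of $\tilde\Psi$, and with $C=\lambda$. The final step is unchanged.
\end{proof}

The proofs are now complete. The next three remarks relate them to the setting of \cite{BGS}.

\begin{remark}
The solutions of Theorem~\ref{th:main} are the semigroup solutions considered in \cite{BGS}. Indeed, a semigroup trajectory starting in the domain of the generator is a solution in our sense. The two maps $X^0\mapsto X(t)$ are linear and bounded, and they agree on this dense domain.
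\end{remark}

\begin{remark}\label{rem:rate}
Theorem~1 of \cite{BGS} does not specify a decay-rate, but a rate is computed in the first example there from the matrix $\Psi(\alpha)$ defined by
\[
\xi^\top\Psi(\alpha)\xi=\sum_{i=1}^4S_i\left(e^{2\alpha\tau_i}(H\xi)_i^2-(G\xi)_i^2\right)+2S_5\xi_5(\xi_4+\alpha\xi_5).
\]
This rate can be recovered from \eqref{eq:delay}. In the setting of Theorem~\ref{th:main}, suppose that $\Psi(\alpha)\prec0$ for some $\alpha>0$. Replace $f(s)$ by $e^{\alpha s}f(s)$ and $\xi_5(t)$ by $e^{\alpha t}\xi_5(t)$ in \eqref{eq:V}. The resulting function $W$ is $e^{2\alpha t}$ times the functional of \cite{BGS}, and $\dot W=e^{2\alpha t}\xi^\top\Psi(\alpha)\xi\le0$ as in \eqref{eq:loss}. Hence $e^{2\alpha t}\V(t)\le W(t)\le W(0)\le e^{2\alpha T}\V(0)$, so \eqref{eq:decay} holds with this $\alpha$.
\end{remark}

\begin{remark}
Condition \eqref{eq:LMI} forces $g>0$. The inequalities $\Psi_{55}=c_2^2q^2(S_3-S_4)<0$ and $\Psi_{33}=S_1-S_2-S_3+S_4<0$ give $S_1<S_2$. Then $\Psi_{11}=S_2(1-c_1g)^2-S_1(1+c_1g)^2<0$ gives $|1-c_1g|<|1+c_1g|$. For an anti-damped plant, the relevant criterion is therefore Corollary~\ref{cor:speed}.
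\end{remark}

\section{Examples}

For the two parameter sets of \cite{BGS}, the LMIs can be checked by hand. Both have $c_1=c_2=1$, so $T=1$.

\subsection{Stable wave equation}

Let $g=3$, $h=0.9$ and $q=5$. The choice $(S_1,\dots,S_5)=(2,5,3,4,39.5)$ gives
\[
\Psi=-\diag(12,\ 2,\ 2,\ 14.41,\ 25),
\]
so Theorem~\ref{th:main} applies with $\varepsilon=2$ and $C=193.44$. The resulting rate, about $0.005$, is far below the value $0.157$ reported in \cite{BGS} after optimization. When the size of the rate matters, Remark~\ref{rem:rate} should be used.

\subsection{Anti-damped wave equation}

Let $g=-0.27$, $h=0.6$ and $q=0$. The choice $(S_1,\dots,S_4)=(13,3,14,2)$ gives
\[
\tilde\Psi=-\diag(2.089,\ 2,\ 2,\ 2.88),
\]
so Corollary~\ref{cor:speed} applies with $\varepsilon=2$ and $C=28$. Thus $\V(t+1)\le\frac{13}{14}\V(t)$ along every solution.

\section{Conclusion}

The stability theorem of \cite{BGS} has been proved under its original LMI hypothesis, for every initial state in $\HH$, from an explicit recursion and the two inequalities \eqref{eq:loss} and \eqref{eq:obs}. Semigroup theory is not needed, and exponential weights serve only to improve the value of the decay-rate.

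\begin{thebibliography}{99}

\bibitem{BFLP}
L.~Baratchart, S.~Fueyo, G.~Lebeau, and J.-B. Pomet.
Sufficient stability conditions for time-varying networks of telegrapher's equations or difference-delay equations.
\emph{SIAM Journal on Mathematical Analysis}, 2021. arXiv:1911.13003.

\bibitem{BGS}
M.~Barreau, F.~Gouaisbaut, and A.~Seuret.
Stabilization of an unstable wave equation using an infinite dimensional dynamic controller.
arXiv:1807.08999, 2018.

\bibitem{BSGB}
M.~Barreau, A.~Seuret, F.~Gouaisbaut, and L.~Baudouin.
Lyapunov stability analysis of a string equation coupled with an ordinary differential system.
\emph{IEEE Transactions on Automatic Control}, 2018. arXiv:1706.09151.

\bibitem{CK}
K.~L. Cooke and D.~W. Krumme.
Differential-difference equations and nonlinear initial-boundary value problems for linear hyperbolic partial differential equations.
\emph{Journal of Mathematical Analysis and Applications}, 24:372--387, 1968.

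\bibitem{CAB}
J.-M. Coron, B.~d'Andr\'ea-Novel, and G.~Bastin.
A strict Lyapunov function for boundary control of hyperbolic systems of conservation laws.
\emph{IEEE Transactions on Automatic Control}, 52(1):2--11, 2007.

\bibitem{JZ}
B.~Jacob and H.~Zwart.
\emph{Linear Port-Hamiltonian Systems on Infinite-dimensional Spaces}.
Birkh\"auser, 2012.

\bibitem{RLMZ}
H.~Ram\'irez, Y.~Le~Gorrec, A.~Macchelli, and H.~Zwart.
Exponential stabilization of boundary controlled port-Hamiltonian systems with dynamic feedback.
\emph{IEEE Transactions on Automatic Control}, 59(10), 2014.

\bibitem{RT}
J.~Rauch and M.~Taylor.
Exponential decay of solutions to hyperbolic equations in bounded domains.
\emph{Indiana University Mathematics Journal}, 24:79--86, 1974.

\bibitem{SK}
A.~Smyshlyaev and M.~Krstic.
Boundary control of an anti-stable wave equation with anti-damping on the uncontrolled boundary.
\emph{Systems \& Control Letters}, 58(8):617--623, 2009.

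\bibitem{TW}
M.~Tucsnak and G.~Weiss.
\emph{Observation and Control for Operator Semigroups}.
Birkh\"auser, 2009.

\end{thebibliography}

\end{document}
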